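# Length-$m$ Adversarial Training Defends Attacks up to Length $\sqrt{mN}/\epsilon$ and No Further: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) against suffix attacks becomes more expensive as the suffix grows, so one would like to train on short suffixes and be protected against long ones. Fu, Ding, Zhang and Wang proposed that training length $\Theta(\sqrt M)$ suffices against attack length $M$. Their theory is an upper bound for one-layer linear transformers trained on a surrogate loss. This paper determines what the minimax objective itself delivers when model capacity is unlimited. We study in-context linear regression with $N$ examples, small label noise, and their suffix attack of radius $\epsilon$. Every permutation-invariant minimizer of the length-$m$ AT loss has a sharp robustness threshold at attack length $M_*=\sqrt{mN}/\epsilon$. Below $M_*$, the worst-case error scales with the label noise. Above $M_*$ it does not, and we compute the robust risk, with its leading constant, for $M=o(N/\epsilon^2)$. Far above $M_*$, this risk is asymptotically the same as without AT. The necessary and sufficient training length in this range is therefore $\epsilon^2M^2/N$. One adversarial token in training protects against almost $\sqrt N/\epsilon$ tokens, while the square-root rule fails beyond $M=(N/\epsilon^2)^{2/3}$.

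## 1 Introduction

Large language models (LLMs) can be jailbroken by appending an optimized suffix to a prompt [1]. Adversarial training (AT) [2] counters this by training on such prompts [3]. Since long suffixes are costly to synthesize, it matters how much protection short ones buy.

Fu et al. [4] introduced a model for this question. An adversary moves $M$ examples of an in-context linear regression prompt, each by at most $\epsilon$. For a one-layer linear transformer trained on a surrogate loss, they bound the robust risk by
$$\mathcal O(d)+\mathcal O(d^2/N)+\mathcal O\big(N^2M_{\rm test}^2/M_{\rm train}^4\big),$$
where $d$ is the dimension and $N$ the prompt length. The last term suggests the rule $M_{\rm train}=\Theta(\sqrt{M_{\rm test}})$, which they support with experiments on LLMs.

This leaves the true relation between the two lengths open. There is no lower bound. The upper bound never falls below the risk $\Theta(d)$ of predicting zero. It also mixes the effect of AT with the effects of the surrogate and the architecture. We therefore ask: ***If the minimax problem with $m$ adversarial tokens is solved exactly, against how many adversarial tokens is the solution robust?***

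One might expect the answer to be about $m$, since a model of unlimited capacity has no architectural reason to extrapolate. Our main finding is different: **exact AT at length $m$ defends against attacks up to length $\sqrt{mN}/\epsilon$, and no further.** The threshold is sharp, with constant one. It applies to every minimizer, and mixing clean prompts or shorter attacks into training does not move it.

The result shows both how much the square-root rule can be improved and where it stops being valid.

| Attack length $M$ | Required training length | Square-root rule |
|---|---|---|
| below $(N/\epsilon^2)^{1/2}$ | $1$ | more than enough |
| between $(N/\epsilon^2)^{1/2}$ and $(N/\epsilon^2)^{2/3}$ | $\epsilon^2M^2/N$ | more than enough |
| between $(N/\epsilon^2)^{2/3}$ and $o(N/\epsilon^2)$ | $\epsilon^2M^2/N$ | fails |
| $\Omega(N/\epsilon^2)$, with small noise | $\Omega(M)$ | fails |

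We have no closed form for the minimizers. The proofs instead use a comparison principle, which locates a minimizer by testing it against locally clipped copies of itself. The same principle gives the upper and the lower bounds.

## 2 Related works

**Adversarial in-context learning (ICL).** The closest work is [4], which builds on the analysis of linear transformers in [5]. Fu and Wang [6] treat AT in an embedding space, again through an upper bound for a one-layer model and a surrogate loss. Anwar et al. [7] show that one unbounded token hijacks a linear transformer. They also observe that GPT-2-style models trained against three-token attacks gain robustness against seven-token attacks. Li et al. [8] study how depth affects context hijacking in classification. Kumano [9] proves robust optimality of deep linear transformers when the query is attacked and the context is clean. To our knowledge, no earlier work gives a lower bound on the training length that this minimax objective requires, or finds its threshold in the attack length.

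**AT over all measurable predictors.** Bungert, García Trillos and Murray [10] show that nonparametric AT for classification is a nonlocal total variation regularization. We borrow from them the use of open balls and essential suprema. Comparing a minimizer with a local modification is a classical device of the calculus of variations. Morris and Murray [11] apply it to adversarial classifiers as the radius tends to zero. We use it for the squared loss, to compare two different attack budgets.

**Robust statistics.** Our threshold resembles a breakdown point [12]. Robust estimators can be designed to work without knowing the corruption level [13]. Our lower bounds do not conflict with this, because they concern the estimators that AT selects.

## 3 Preliminaries

**In-context linear regression.** Let $w,x_1,\dots,x_N,x_q$ be independent $\mathcal N(0,I_d)$ vectors, and let $X\in\mathbb R^{N\times d}$ have rows $x_j$. The labels are $y=Xw+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I_N)$. The target is $y_q=w^\top x_q$.

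**Predictors.** Let $\mathcal F$ be the class of Borel functions $f(X,y,x_q)\in\mathbb R$ that are invariant under permutations of the pairs $(x_j,y_j)$. It contains the model of [4] and every unmasked transformer on these tokens without positional encodings.

**Other notations.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. A subscript $S\subset[N]$ selects rows. Throughout, $m=M_{\rm train}$ and $M=M_{\rm test}$.

## 4 Theoretical results

### 4.1 Problem definition for exact adversarial ICL

**Suffix attack.** For $J\subset[N]$, let
$$\mathcal B_J(X)=\{T\in\mathbb R^{N\times d}:\ \|t_j-x_j\|<\epsilon\text{ for }j\in J,\quad t_j=x_j\text{ for }j\notin J\}.$$
With $K$ the set of the last $M$ indices, the robust risk is
$$\mathcal R(f,M)=\frac12\,\mathbb E\ \operatorname*{ess\,sup}_{T\in\mathcal B_K(X)}\big(f(T,y,x_q)-y_q\big)^2.\tag{1}$$
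The essential supremum refers to Lebesgue measure on the free rows. For continuous $f$ it equals the maximum over closed balls used in [4]. The clean risk is $\mathcal R(f,0)$. The zero predictor has risk $d/2$ at every length.

**Adversarial training.** For $m\ge1$, AT at length $m$ is the problem
$$\min_{f\in\mathcal F}\ \mathcal L(f),\qquad \mathcal L(f)=\sum_{k=0}^m\alpha_k\mathcal R(f,k),\tag{2}$$
where $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. The choice $\alpha_m=1$ gives the minimax objective of [4]. The other weights allow a utility loss and shorter attacks.

**Assumption 1.** We let $N\to\infty$ with $\log N=o(d)$, $d=o(N)$ and $\epsilon=\Theta(\sqrt d)$. For some constant $A\ge1$, we have $N^{-A}\le\sigma\le1$ and $\alpha_m\ge N^{-A}$.

The scaling of $\epsilon$ is the one assumed in [4]. All bounds hold for sufficiently large $N$. Implicit constants depend only on $A$, the constants in $\epsilon=\Theta(\sqrt d)$, and parameters declared fixed.

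Call a class $\mathcal C\subset\mathcal F$ *universal* if it is closed under clipping the output and approximates every continuous member of $\mathcal F$ uniformly on compact sets.

**Proposition 1 (Minimizers and minimizing sequences).** *Problem (2) has a minimizer, and $\inf_{\mathcal C}\mathcal L=\min_{\mathcal F}\mathcal L$ for every universal class $\mathcal C$. If $\mathcal L(f_n)\to\min_{\mathcal F}\mathcal L$, then for each $M$ some minimizer $f_*$ satisfies*
$$\liminf_n\mathcal R(f_n,M)\ge\mathcal R(f_*,M).$$

See Appendix A.2 for the proof. Thus a lower bound for all minimizers applies to any universal model class in the limit of optimal training loss.

### 4.2 Bridging exact AT and the original ICL AT problem

Apart from taking identity covariance, our setting differs from [4] in three ways.

**First, we minimize the true loss over all of $\mathcal F$.** We keep permutation invariance because a predictor that sees positions could simply discard the suffix.

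**Second, the total prompt length is fixed**, as in [6, 7]. Otherwise an unrestricted predictor would be unconstrained at the test length.

**Third, the labels carry noise, which may be polynomially small.** Without noise, every training prompt has $N-m$ exactly consistent examples. The objective then says nothing about prompts that lack this property. The threshold we find does not depend on $\sigma$.

### 4.3 Where the threshold comes from

This subsection gives intuition only. Put $u=x_q/\|x_q\|$. Move $M$ examples by the same vector $\delta$, so that each has residual $r=-w^\top\delta$. Two training events compete to determine the prediction on this prompt.

- The prompt may be a clean sample with unusual noise. Moving the prediction from the truth to the least-squares fit then lowers the sum of squared residuals by about $r^2M^2(u^\top\delta)^2/N$.
- The prompt may come from a training attack on $m$ of these examples. Restoring them lowers that sum by about $mr^2$.

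Likelihoods are exponential in these savings, so the larger saving wins. The first can win exactly when $M\epsilon>\sqrt{mN}$. Lemma A.4 makes this comparison rigorous.

### 4.4 Robust generalization bounds

Define
$$M_*=\frac{\sqrt{mN}}{\epsilon},\qquad \Phi(\lambda)=\max_{0\le t\le1}\sqrt{1-t^2}\,(t-\lambda)_+,\qquad \eta=\sqrt{\frac{Md}{N}}+\sqrt{\frac{\log N}{d}}.$$
The function $\Phi$ is continuous and nonincreasing, with $\Phi(0)=1/2$. It is positive exactly when $\lambda<1$.

**Theorem 1 (Sharp length threshold).** *Suppose Assumption 1 holds, $1\le m\le M$, and $Md=o(N)$. Every minimizer $f_*$ of (2) satisfies*
$$\sqrt{2\mathcal R(f_*,M)}=\frac{\epsilon^2d}{N}\Big[M\,\Phi\Big(\frac{M_*}{M}\Big)+\mathcal O\big(\eta(M+M_*)\big)\Big].\tag{3}$$
*Moreover, there is a constant $C$ such that, whenever $M\le(1-C\eta)M_*$,*
$$\mathcal R(f_*,M)=\mathcal O\Big(\frac{\sigma^2d^2m\log N}{N}\Big).\tag{4}$$
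*The minimizer $f_0$ of the clean risk satisfies (3) with $\Phi(M_*/M)$ replaced by $1/2$.*

See Appendix A.4 for the proof.

**Remark 1.** Fix $\gamma\in(0,1)$. Between $M=(1-\gamma)M_*$ and $M=(1+\gamma)M_*$, the risk grows by a factor $\Omega\big(\epsilon^2/(\sigma^2\log N)\big)$. This factor diverges even for $\sigma=1$. For small noise it can be any power of $N$.

The next theorem covers longer attacks.

**Theorem 2 (Long attacks require linear training length).** *Suppose Assumption 1 holds and $\kappa N/\epsilon^2\le M\le N$ for a fixed $\kappa>0$. If $m=o(M)$ and $\sigma^2m\log N=o(N)$, then every minimizer of (2) satisfies*
$$\mathcal R(f_*,M)\ge\Big(\frac{\kappa^2}{8(1+\kappa)^2}-o(1)\Big)d^2.$$

This is $\Omega(d)$ times the risk of predicting zero. When $\sigma^2\le1/\log N$, the condition involving $\sigma$ follows from $m=o(M)$.

**Corollary 1 (The required training length).** *Under the conditions of Theorem 1, fix $\gamma\in(0,1)$.*

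1. *If $m\ge(1+\gamma)\epsilon^2M^2/N$, then (4) holds.*
2. *If $m\le(1-\gamma)\epsilon^2M^2/N$, then $\mathcal R(f_*,M)=\Theta(\mathcal R(f_0,M))=\Theta(\epsilon^4d^2M^2/N^2)$.*
3. *If $m=o(\epsilon^2M^2/N)$, then $\mathcal R(f_*,M)/\mathcal R(f_0,M)\to1$.*

*Under Assumption 1 alone, if $m=\Theta(\sqrt M)$ and $M/(N/\epsilon^2)^{2/3}\to\infty$, then*
$$\mathcal R(f_*,M)=\Omega\big(d^2\min\{1,\epsilon^4M^2/N^2\}\big).$$

Both results are proved in Appendix A.5. For an example, take $\epsilon^2=d$, $N=d^7$ and $M=d^5$. Without AT, the risk tends to $1/8$. With $m=\lceil\sqrt M\rceil$, it still tends to $1/8$. With $m=2d^4$, it tends to $0$. For the same $N$ and $\epsilon$, training with $m=1$ gives (4) for every attack length up to $(1-\gamma)d^3$.

## 5 Conclusion

Exact minimax AT generalizes from $m$ adversarial tokens to $\sqrt{mN}/\epsilon$ tokens without help from the architecture, and it stops there. The square-root rule can be improved for moderate attacks and is insufficient for long ones.

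These results describe the population objective at unlimited capacity. They do not contradict the theorems or experiments of [4]. They are driven by very unlikely training prompts, so we claim (4) only for exact minimizers, and Proposition 1 gives no rate for approximate ones. We also do not claim that the factor $dm\log N$ in (4) is optimal. Determining how much of the threshold survives training on finitely many tasks remains open.

## A Proofs

### A.1 Technical lemmas

The attack does not change $(y,x_q)$, so we work conditionally on this pair. Put
$$u=x_q/\|x_q\|,\qquad g(T)=f(T,y,x_q)/\|x_q\|,\qquad L=\log N,\qquad \rho=\sigma^3/N^3.$$
The normalized target is $u^\top w$. For $Z\in\mathbb R^{N\times d}$, define
$$F(Z,v)=\|y-Zv\|^2+\sigma^2\|v\|^2,\qquad \Sigma_Z=Z^\top Z+\sigma^2I,\qquad \hat v(Z)=\Sigma_Z^{-1}Z^\top y,$$
$$\mu(Z)=u^\top\hat v(Z),\qquad H_0(Z)=\min_vF(Z,v),\qquad H(Z,\theta)=\min_{u^\top v=\theta}F(Z,v).$$
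The clean minimizer is the posterior mean $f_0=\|x_q\|\mu$. Completing the square gives
$$F(Z,v)=H_0(Z)+\|\Sigma_Z^{1/2}(v-\hat v(Z))\|^2,\qquad H(Z,\theta)=H_0(Z)+\frac{(\theta-\mu(Z))^2}{u^\top\Sigma_Z^{-1}u}.\tag{A.1}$$
Also, $H(Z,\theta)\ge\sigma^2\theta^2$ and $H(Z,0)\le\|y\|^2$.

Let the columns of $P$ be an orthonormal basis of $u^\perp$. Integrating out $P^\top w$ shows that the conditional density of $(X,u^\top w)$ is
$$p(Z,\theta)=q(Z)e^{-H(Z,\theta)/(2\sigma^2)},\qquad q(Z)\propto e^{-\|Z\|_F^2/2}\det(P^\top\Sigma_ZP)^{-1/2}.\tag{A.2}$$
Write $\ell_J(g;Z,\theta)=\operatorname{ess\,sup}_{\mathcal B_J(Z)}(g-\theta)^2$.

The *$J$-slice* of $T$ is the set of matrices that agree with $T$ outside $J$. Call $T$ *regular* if, for every nonempty $J$, the value $g(T)$ lies between the essential infimum and supremum of $g$ on every neighborhood of $T$ in its $J$-slice.

**Lemma A.1.** *Almost every $T$ is regular. If $T\in\mathcal B_J(Z)$ is regular, then $(g(T)-\theta)^2\le\ell_J(g;Z,\theta)$ for all $\theta$. If $g$ lies in a closed interval almost everywhere on an open set, it does so at every regular point of that set.*

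*Proof.* On each rational box in a slice, $g$ lies between its essential bounds almost everywhere. Fubini's theorem and a countable union give the first claim. The other claims follow from the definition, using $J=[N]$ for the last. ∎

For $|J|\le m$, put $\lambda_J=\alpha_{|J|}/\binom N{|J|}$, so that $\sum_J\lambda_J=1$. Let $\mathrm{clip}_I$ denote projection onto a compact interval $I$.

**Lemma A.2.** *Let $f$ minimize (2). For almost every $(y,x_q)$, the conditional loss*
$$\sum_{|J|\le m}\lambda_J\iint\ell_J(g;Z,\theta)\,p(Z,\theta)\,d\theta\,dZ\tag{A.3}$$
*is finite. It cannot be lowered by replacing $g$ with $\mathrm{clip}_I\,g$ on a product of $N$ open balls.*

*Proof.* Multiply (A.3) by $\|x_q\|^2/2$ and average over $(y,x_q)$. This defines a convex, permutation-invariant functional on all Borel predictors, which equals $\mathcal L$ on $\mathcal F$. Averaging a predictor over permutations does not increase this functional. Hence $f$ minimizes it among all Borel predictors.

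We use the Jankov–von Neumann theorem [14, Theorem 18.1] in the following form. A Borel subset of a product of Euclidean spaces has a Lebesgue measurable projection and admits a Lebesgue measurable selection on that projection.

Apply it to the set of pairs $(y,x_q)$ and clipping parameters for which clipping strictly lowers a finite value of (A.3). If the projection had positive measure, applying the selected clippings would lower the total loss. The selection can be made Borel by discarding a null set, so this contradicts minimality. ∎

Call $(X,y,w,x_q)$ *typical* if, with $\xi=y-Xw$,
$$\|w\|,\|x_q\|=\sqrt d+\mathcal O(\sqrt L),\qquad |u^\top w|+\max_j|u^\top x_j|=\mathcal O(\sqrt L),\qquad \max_j\|x_j\|=\mathcal O(\sqrt d),$$
$$\|X^\top X-NI\|=\mathcal O(\sqrt{Nd}),\qquad \|\xi\|_\infty=\mathcal O(\sigma\sqrt L),\qquad \|X^\top\xi\|=\mathcal O(\sigma\sqrt{Nd}).$$
These conditions imply $\|y\|=\mathcal O(\sqrt{Nd})$, and hence $\|y\|\le N$.

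**Lemma A.3.** *For every fixed $A'$, the constants can be chosen so that typicality has probability at least $1-N^{-A'}$. Typicality persists, with doubled constants, if each row of $X$ moves by at most $\rho$ while $(y,w,x_q)$ stays fixed.*

*Proof.* The singular values of a standard Gaussian $k\times d$ matrix lie in $[\sqrt k-\sqrt d-t,\sqrt k+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [15]. This gives the bound on $X^\top X$. The other bounds follow from Gaussian concentration and union bounds, using $L\le d$ and $X^\top\xi\mid X\sim\mathcal N(0,\sigma^2X^\top X)$.

Moving the rows by at most $\rho$ changes $X^\top X$ by $\mathcal O(1)$, each entry of $\xi$ by at most $\sigma N^{-2}$, and $X^\top\xi$ by $\mathcal O(\sigma)$. ∎

### A.2 Proof of Proposition 1

Let $(f_n)$ be a minimizing sequence. Pass to a subsequence along which $\mathcal R(f_n,M)$ tends to its lower limit. Lemma A.1 gives $\mathbb E(f_n-y_q)^2\le2\mathcal L(f_n)$, so the sequence is bounded in $L^2$. By weak compactness and Mazur's lemma, some convex combinations of its tails converge almost everywhere to an $f_*\in\mathcal F$.

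The prompt has a positive density. By Fubini's theorem, convergence therefore holds almost everywhere on almost every attack ball. Essential suprema are lower semicontinuous under such convergence. Fatou's lemma and convexity show that $f_*$ is a minimizer and that $\mathcal R(f_*,M)\le\liminf_n\mathcal R(f_n,M)$.

It remains to approach $\mathcal L(f_*)$ within a universal class. Clipping $f_*$ to $[-k,k]$ increases the loss by at most $\frac12\mathbb E(|y_q|-k)_+^2$, which tends to zero. Translating the argument of a bounded predictor has the same effect on its loss as translating the density of the prompt. Translation is continuous in $L^1$ with weight $(k+|y_q|)^2$. Hence, by convexity, convolution with a narrow isotropic Gaussian increases the loss arbitrarily little.

The result is a bounded continuous member of $\mathcal F$. Approximate it uniformly on growing compact sets by members of $\mathcal C$ clipped to $[-k,k]$, and apply dominated convergence. ∎

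### A.3 The comparison principle

From now on, $f$ is a minimizer and $(y,x_q)$ satisfies Lemma A.2.

Fix a center $Z^0$ and a set $K\subset[N]$ with $|K|\ge m$. Put $\rho_j=\rho+\epsilon\mathbf 1_{\{j\in K\}}$ and
$$D=\{T:\ \|t_j-z_j^0\|<\rho_j\text{ for all }j\}.$$
For $T\in D$, define two rescalings about $Z^0$.

- For $|J|\le m$, obtain $T^{+J}$ by multiplying $t_j-z_j^0$ by $(\rho_j+\epsilon)/\rho_j$ for each $j\in J$.
- For $J'\subset K$ with $|J'|=m$, obtain $T^{-J'}$ by multiplying $t_j-z_j^0$ by $\rho/(\rho+\epsilon)$ for each $j\in J'$.

Both maps are injective and affine. Their Jacobians lie between $V^{-1}$ and $V$, where $V=(1+\epsilon/\rho)^{md}$. The triangle inequality gives
$$T\in\mathcal B_J(T^{+J}),\qquad T\in\mathcal B_{J'}(T^{-J'})\subset D.\tag{A.4}$$
Moreover, $\mathcal B_J(Z)$ meets $D$ only if $Z=T^{+J}$ for some $T\in D$.

**Lemma A.4 (Comparison principle).** *Let $I=[a,b]$, and put*
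$$R=\epsilon+1+\max_j\|z_j^0\|,\qquad Q=N+R+\|y\|+|a|+|b|.$$
*Let $\Gamma\ge C_0m(d\log Q+R^2)$, where $C_0$ is a large constant depending only on $A$. Suppose that for every $T\in D$ and $|J|\le m$ there are $J'\subset K$ of size $m$ and $c\in I$ such that, with $Z=T^{+J}$ and $Z'=T^{-J'}$:*

*(i) $\mathrm{clip}_I\,g\in[2c-b,\,2c-a]$ almost everywhere on $\mathcal B_{J'}(Z')$;*

*(ii) $H(Z,\theta)\ge H(Z',c)+\sigma^2\Gamma$ for all $\theta\notin I$.*

*Then $g(T)\in I$ at every regular $T\in D$.*

Condition (i) is automatic when $c$ is the midpoint of $I$.

*Proof.* Let $\tilde g$ equal $\mathrm{clip}_I\,g$ on $D$ and $g$ elsewhere. Put $E(T)=\operatorname{dist}(g(T),I)$ and $\partial_J=\ell_J(\tilde g;\cdot)-\ell_J(g;\cdot)$. Define
$$U_J(T)=V\int\big(\partial_J(T^{+J},\theta)\big)_+\,p(T^{+J},\theta)\,d\theta,$$
$$G_{J'}(T)=V^{-1}\int\big(-\partial_{J'}(T^{-J'},\theta)\big)_+\,p(T^{-J'},\theta)\,d\theta.$$
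Let $G=\sum_{J'\subset K,\,|J'|=m}\lambda_{J'}G_{J'}$. Changing variables shows that clipping changes (A.3) by at most
$$\int_D\Big(\sum_J\lambda_JU_J(T)-G(T)\Big)\,dT.\tag{A.5}$$
Fix a regular $T\in D$ and a set $J$. Take $J'$ and $c$ from the hypothesis, and write $E=E(T)$ and $h=H(Z',c)$.

**Step 1: Bound the increase.** Let $t=\operatorname{dist}(\theta,I)$. Pointwise, $|\tilde g-\theta|\le\max\{|g-\theta|,t\}$. By (A.4) and Lemma A.1, $\ell_J(g;Z,\theta)\ge(t-E)_+^2$. Hence $\partial_J(Z,\theta)\le2tE$.

Put $k=h/\sigma^2+\Gamma$. For $\theta\notin I$, condition (ii) gives $H(Z,\theta)/\sigma^2\ge\max\{k,\theta^2\}$. Therefore
$$U_J(T)\le2VEq(Z)\int(|\theta|+Q)e^{-\max\{k,\theta^2\}/2}d\theta=\mathcal O\big(VEq(Z)\,Q(1+k)e^{-k/2}\big).$$
The rows of $Z'$ have norm at most $R$. Shifting $v$ along $u$ shows that $\sqrt{H(Z',\cdot)}$ is $Q^2$-Lipschitz. Since $H(Z',0)\le\|y\|^2$, we get $h/\sigma^2\le Q^{\mathcal O(1)}$. Using $(1+\Gamma)e^{-\Gamma/2}\le4e^{-\Gamma/4}$, we obtain
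$$U_J(T)\le Q^{\mathcal O(1)}\,VEq(Z)\,e^{-h/(2\sigma^2)}e^{-\Gamma/4}.\tag{A.6}$$

**Step 2: Bound the decrease.** Suppose $g(T)=b+E$ with $E>0$, and let $\theta\le c$. By (i) and (A.4), $\tilde g\in[2c-b,b]$ almost everywhere on $\mathcal B_{J'}(Z')$. Thus
$$\ell_{J'}(\tilde g;Z',\theta)\le(b-\theta)^2,\qquad \ell_{J'}(g;Z',\theta)\ge(b+E-\theta)^2.$$
It follows that $-\partial_{J'}(Z',\theta)\ge2|c-\theta|E$. If instead $g(T)=a-E$, the same bound holds for $\theta\ge c$.

By the Lipschitz bound, $H(Z',\theta)\le h+\sigma^2$ on an interval of radius $Q^{-\mathcal O(1)}$ about $c$. Hence
$$G_{J'}(T)\ge Q^{-\mathcal O(1)}\,V^{-1}Eq(Z')\,e^{-h/(2\sigma^2)}.\tag{A.7}$$

**Step 3: Compare.** The matrices $Z$ and $Z'$ differ in at most $2m$ rows. Deleting a row cannot increase the determinant in (A.2). Adding a row of norm at most $R$ multiplies it by at most $1+R^2/\sigma^2$. Thus
$$q(Z)/q(Z')\le e^{mR^2}(1+R^2/\sigma^2)^m.$$
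Also, $V\le Q^{\mathcal O(md)}$ and $\lambda_{J'}\ge N^{-A-m}$. For large $C_0$, (A.6) and (A.7) give
$$U_J(T)\le\tfrac12\lambda_{J'}G_{J'}(T)\le\tfrac12G(T).$$
So (A.5) is at most $-\frac12\int_DG$. This integral is finite because the original loss is finite. Lemma A.2 forces $G=0$ almost everywhere, and then (A.7) gives $E=0$ almost everywhere. Lemma A.1 completes the proof. ∎

**Lemma A.5 (Polynomial growth).** *At every regular $T$, we have $|g(T)|\le(N+\|y\|+\|T\|_F)^{A+4}$.*

*Proof.* Let $Q_0=N+\|y\|+\|T\|_F$ and $b=Q_0^{A+4}$. Apply Lemma A.4 with center $T$, any $K=J'$ of size $m$, $I=[-b,b]$ and $c=0$. We may take $\Gamma=\mathcal O(Q_0^4)$. For $|\theta|>b$,
$$H(Z,\theta)\ge\sigma^2b^2\ge\|y\|^2+\sigma^2\Gamma\ge H(Z',0)+\sigma^2\Gamma.\qquad∎$$

The next lemma says that a minimizer stays near ridge regression, at a distance controlled by only $\mathcal O(m)$ residuals.

**Lemma A.6 (Distance to ridge regression).** *Suppose $\|y\|\le N$, the rows of $Z^0$ have norm $\mathcal O(\sqrt d)$, and*
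$$\tau:=\lambda_{\min}(\Sigma_{Z^0})^{1/2}-\max_{|S|\le2m}\|Z^0_S\|\ge\sqrt N/2.$$
*Let $|J_0|=m$ and $\Gamma=C_1mdL$ for a large constant $C_1$. Every regular $T\in\mathcal B_{J_0}(Z^0)$ satisfies*
$$|g(T)-\mu(Z^0)|\le\chi:=\frac1\tau\Big(\max_{|J|\le m}\big\|(y-Z^0\hat v(Z^0))_{J\cup J_0}\big\|+2\sigma\sqrt\Gamma\Big).$$

*Proof.* Apply Lemma A.4 with $K=J'=J_0$, $c=\mu(Z^0)$ and $I=[c-\chi,c+\chi]$. Write $\hat v=\hat v(Z^0)$ and $h=H_0(Z^0)\le N^2$. Since $|c|\le\|y\|/\sigma$, we have $Q\le N^{\mathcal O(1)}$, so $\Gamma$ is admissible. Only (ii) needs checking.

Put $S=J\cup J_0$, and let $u^\top v\notin I$. Then $\|v-\hat v\|\ge\chi$, so
$$\|\Sigma_{Z^0}^{1/2}(v-\hat v)\|\ge\|Z_S^0(v-\hat v)\|+\tau\chi\ge\|(y-Z^0v)_S\|+2\sigma\sqrt\Gamma.$$
Let $\tilde Z$ agree with $Z$ on $S$ and with $Z^0$ elsewhere. By (A.1),
$$F(\tilde Z,v)\ge F(Z^0,v)-\|(y-Z^0v)_S\|^2\ge h+4\sigma^2\Gamma.$$

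Moving each row by at most $\rho$ changes $\sqrt F$ by at most $\rho\sqrt N\|v\|\le\zeta\sqrt F$, where $\zeta=\sigma^2N^{-5/2}$. This applies to the pairs $(\tilde Z,Z)$ and $(Z^0,Z')$. Consequently,
$$F(Z,v)-F(Z',\hat v)\ge(1-\zeta)^2(h+4\sigma^2\Gamma)-(1+\zeta)^2h\ge\sigma^2\Gamma,$$
because $4\zeta h\le\sigma^2$. Since $H(Z',c)\le F(Z',\hat v)$, this proves (ii). ∎

### A.4 Proof of Theorem 1

We first expand ridge regression on attacked prompts. The lower bound then follows from Lemma A.6. The upper bound needs one more application of the comparison principle. Put
$$\beta=\frac{\sqrt{mN}+\epsilon M}{N}=\frac{\epsilon(M_*+M)}N,\qquad \nu=\sigma\sqrt{dL}\,\beta.$$

**Lemma A.7.** *Let $(X,y,w,x_q)$ be typical. Let $Z=X+\Delta$, where $\Delta$ has at most $2M$ nonzero rows $\delta_j$, each of norm at most $3\epsilon$. Put $r=-\Delta w$. Let $\bar r$ be at least the root mean square of the $m$ largest $|r_j|$, and set*
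$$s=\sqrt{m/N}\,\bar r\le\beta\bar r,\qquad \omega=\eta\beta\bar r+\nu.$$

*(a) $\mu(Z)-u^\top w=\frac1N\sum_jr_j\,u^\top\delta_j+\mathcal O(\omega)$.*

*(b) If $Z'=X+\Delta'$ has the same form, $r'=-\Delta'w$ and $|S|\le2m$, then $\|(y-Z'\hat v(Z))_S-r'_S\|=\mathcal O(\sqrt N\omega)$.*

*(c) If $|J_0|=m$ and $\|r_{J_0}\|\le\sqrt N\nu$, then $|g(T)-\mu(Z)|\le s+\mathcal O(\omega)$ at every regular $T\in\mathcal B_{J_0}(Z)$.*

*Proof.* All rows have norm $\mathcal O(\sqrt d)$. Hence
$$\|\Sigma_Z-NI\|=\mathcal O(\eta N),\qquad \|Z_S\|,\|Z'_S\|=\mathcal O(\sqrt{md})=\mathcal O(\eta\sqrt N).\tag{A.8}$$
We have $\Sigma_Z(\hat v(Z)-w)=Z^\top r+Z^\top\xi-\sigma^2w$. Typicality and $\|r\|_1\le2M\bar r$ give
$$\|Z^\top r\|=\mathcal O(N\beta\bar r),\qquad |u^\top X^\top r|=\mathcal O(M\bar r\sqrt L)=\mathcal O(\eta N\beta\bar r),$$
$$\|Z^\top\xi-\sigma^2w\|=\mathcal O(\sigma\sqrt{Nd}+\sigma M\epsilon\sqrt L)=\mathcal O(N\nu).$$
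With (A.8), these prove (a) and $\|\hat v(Z)-w\|=\mathcal O(\beta\bar r+\nu)$.

For (b), write $y-Z'\hat v(Z)-r'=\xi-Z'(\hat v(Z)-w)$. Then use (A.8) and $\|\xi_S\|=\mathcal O(\sigma\sqrt{mL})=\mathcal O(\sqrt N\nu)$.

For (c), apply Lemma A.6 with center $Z$. By (A.8), $\tau=(1+\mathcal O(\eta))\sqrt N$. By (b) and $\sigma\sqrt\Gamma=\mathcal O(\sqrt N\nu)$, the numerator of $\chi$ is at most $\sqrt m\,\bar r+\mathcal O(\sqrt N\omega)$. ∎

*Proof of Theorem 1.* Let $K$ be the test suffix. Fix a typical sample for which almost every point of $\mathcal B_K(X)$ is regular. By Fubini's theorem, this last requirement holds almost surely. Put $\theta_0=u^\top w$ and
$$\mathrm{Err}=\operatorname*{ess\,sup}_{\mathcal B_K(X)}|g-\theta_0|,\qquad \psi(\delta)=\frac{|w^\top\delta|}N\big(M|u^\top\delta|-\sqrt{mN}\big),\qquad \Psi=\max_{\|\delta\|\le\epsilon}\psi(\delta).$$
Below, $\bar r$ is the root mean square of the $m$ largest entries of $|r|$. Then $\bar r\le3\epsilon\|w\|$, so $\omega=\mathcal O(\eta\beta d)$.

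**Step 1: Lower bound.** Take a regular $T=X+\Delta\in\mathcal B_K(X)$. Apply Lemma A.7(a,c) with $Z=T$ and $J_0$ disjoint from $K$:
$$|g(T)-\theta_0|\ge\Big|\frac1N\sum_jr_j\,u^\top\delta_j\Big|-s-\mathcal O(\eta\beta d).$$
The first two terms are continuous in $\Delta$. They equal $\Psi$ when all $M$ suffix rows are moved by a maximizer of $\psi$. Hence
$$\mathrm{Err}\ge\Psi-\mathcal O(\eta\beta d).\tag{A.9}$$

**Step 2: Choose the rows to restore.** We will apply Lemma A.4 with center $X$, the set $K$, and $\Gamma=\mathcal O(mdL)$. Fix $T\in D$ and $|J|\le m$, and let $Z=T^{+J}$.

Let $X'$ agree with $X$ on $K\cup J$ and with $T$ elsewhere. It is typical by Lemma A.3. Write $Z=X'+\Delta$. The rows of $\Delta$ vanish outside $K\cup J$ and have norm at most $3\epsilon$. On $K\setminus J$ they have norm at most $\epsilon+\rho$. Define $r,\bar r,s,\omega$ relative to $X'$.

Let $W\subset K\cup J$ index the $m$ largest $|r_j|$. Choose $J'\subset K$ of size $m$ containing $W\cap K$. Put $Z'=T^{-J'}=X'+\Delta'$, $r'=-\Delta'w$ and $S=J\cup J'$.

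Each $\delta'_j$ equals $\delta_j$ times a factor in $[0,1]$, and the two agree outside $S$. Moreover, $W\subset S$, and $\|\delta'_j\|<\rho$ on $W\cup J'$. Since $m\rho^2\|w\|^2\le N\nu^2$,
$$\|r'_{J'}\|\le\sqrt N\nu,\qquad \|r_S\|^2-\|r'_S\|^2\ge N(s^2-\nu^2),\qquad \|r'_S\|\le\|r_S\|\le\sqrt{2N}\,s.\tag{A.10}$$

Lemma A.7 applies to both $Z$ and $Z'$ with the same $\bar r$. Any $2m$ terms of the sum in part (a) contribute $\mathcal O(\epsilon m\bar r/N)=\mathcal O(\eta s)$. Thus $|\mu(Z)-\mu(Z')|=\mathcal O(\omega)$. By part (b) and (A.10),
$$H_0(Z)-H_0(Z')\ge F(Z,\hat v(Z))-F(Z',\hat v(Z))\ge N\big(s^2-\mathcal O(s\omega+\omega^2)\big).$$

Write $\mu=\mu(Z)$, and let $\varpi=C_2\omega$ for a large constant $C_2$. The last two estimates, together with (A.1), (A.8) and Lemma A.7(c), give
$$\begin{aligned}
H(Z,\theta)&\ge H_0(Z')+N\big[(s-\varpi)_+^2-\varpi^2+\tfrac12(\theta-\mu)^2\big]&&\text{for all }\theta,\\
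H(Z',c)+\sigma^2\Gamma&\le H_0(Z')+N\big[(|c-\mu|+\varpi)^2+\varpi^2\big]&&\text{if }|c-\mu|\le s,\\
|g-\mu|&\le s+\varpi&&\text{at regular points of }\mathcal B_{J'}(Z').
\end{aligned}\tag{A.11}$$
By Fubini's theorem, for almost every $T$ the last line holds almost everywhere on $\mathcal B_{J'}(Z')$. This suffices, since the proof of Lemma A.4 uses its hypotheses only for almost every $T$.

**Step 3: Verify the comparison conditions.** Suppose $0<b\le N^2$ and, for all $T$ and $J$ in Step 2,
$$b\ge|\mu-\theta_0|-s+7\varpi.\tag{A.12}$$
We show that $\mathrm{Err}\le b$, using the interval $I=[\theta_0-b,\theta_0+b]$.

To simplify notation, measure $g,\mu,\theta,c$ from $\theta_0$. Assume $\mu\ge0$, as the other case is symmetric. Choose
$$c=\big(\mu-(s-3\varpi)_+\big)_+.$$
Then $0\le c\le b$ and $0\le\mu-c\le(s-3\varpi)_+$.

Condition (i) is automatic if $c=0$. Otherwise $c\le\mu-s+3\varpi$, and (A.12) gives $2c-b\le\mu-s-\varpi$. By (A.11), $g\ge2c-b$ almost everywhere on $\mathcal B_{J'}(Z')$. Hence $\mathrm{clip}_I\,g\in[2c-b,b]\subset[2c-b,2c+b]$ there, which is (i).

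By (A.11), condition (ii) follows from
$$\big((s-3\varpi)_++\varpi\big)^2+2\varpi^2\le(s-\varpi)_+^2+\tfrac12(b-\mu)_+^2.$$
If $s\ge3\varpi$, this holds because $(s-\varpi)^2-(s-2\varpi)^2\ge3\varpi^2$. If $s<3\varpi$, the left side is $3\varpi^2$, and (A.12) gives $b-\mu\ge4\varpi$. Lemma A.4 now yields $\mathrm{Err}\le b$.

**Step 4: Choose $b$.** By Lemma A.7(a), after absorbing the terms indexed by $J$,
$$|\mu-\theta_0|-s+7\varpi\le\frac1N\sum_{j\in K\setminus J}|r_j|\,|u^\top\delta_j|-s+\mathcal O(\omega).\tag{A.13}$$
Since $M\ge m$, we have $\bar r\ge\frac1M\sum_{j\in K\setminus J}|r_j|$. The right side of (A.13) is therefore at most
$$\frac1M\sum_{j\in K\setminus J}\psi(\delta_j)+\mathcal O(\omega).$$
Enlarging the radius from $\epsilon$ to $\epsilon+\rho$ changes $\Psi$ by $\mathcal O(\rho\|w\|\beta)=\mathcal O(\nu)$. Also, $\Psi\ge0$. So we may take $b=\Psi+\mathcal O(\eta\beta d)$. Together with (A.9), this gives
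$$\mathrm{Err}=\Psi+\mathcal O(\eta\beta d).\tag{A.14}$$

If $M\le M_*$, then $\beta\bar r\le2s$, and the right side of (A.13) is at most
$$\frac{M(\epsilon+\rho)\bar r}N-s+\mathcal O(\eta s+\nu)=\Big(\frac M{M_*}-1+\mathcal O(\eta)\Big)s+\mathcal O(\nu).$$
For $M\le(1-C\eta)M_*$ with $C$ large, the first term is nonpositive. In this case
$$\mathrm{Err}=\mathcal O(\nu)=\mathcal O\big(\sigma\sqrt{mdL/N}\big).\tag{A.15}$$

**Step 5: Evaluate and integrate.** By typicality, $w$ is within $\mathcal O(\sqrt L)$ of a vector of norm $\sqrt d$ orthogonal to $u$. Replacing $w$ by this vector changes $\Psi$ by $\mathcal O(\sqrt L\epsilon\beta)=\mathcal O(\eta\beta d)$. Writing $|u^\top\delta|=t\epsilon$ and maximizing gives
$$\Psi=\frac{\epsilon^2\sqrt d}N\,M\,\Phi(M_*/M)+\mathcal O(\eta\beta d).\tag{A.16}$$

Now $2\mathcal R(f,M)=\mathbb E[\|x_q\|^2\mathrm{Err}^2]$. By Lemma A.5, $\|x_q\|\mathrm{Err}$ has fourth moment $N^{\mathcal O(1)}$, with an exponent depending only on $A$. Choose $A'$ large in Lemma A.3. By Cauchy–Schwarz, atypical samples then contribute at most $\sigma^2N^{-4}$.

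On typical samples, $\|x_q\|=(1+\mathcal O(\eta))\sqrt d$. Since $\beta d^{3/2}=\Theta\big(\epsilon^2d(M+M_*)/N\big)$, equations (A.14) and (A.16) give (3). Equation (A.15) gives (4).

For $f_0$, Lemma A.7(a) gives directly
$$\mathrm{Err}=\frac MN\max_{\|\delta\|\le\epsilon}|w^\top\delta|\,|u^\top\delta|+\mathcal O(\eta\beta d)=\frac{\epsilon^2\sqrt d\,M}{2N}+\mathcal O(\eta\beta d).$$
Integrate as before, with $|\mu|\le\|y\|/\sigma$ in place of Lemma A.5. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\mathbf 1_K$ be the indicator vector of the test suffix. With probability $1-o(1)$, the sample is typical and
$$\|X^\top\mathbf 1_K\|=\mathcal O(\sqrt{Md}),\qquad |\mathbf 1_K^\top y|=o(\sqrt{MNd}),\qquad \max_{|S|\le2m}\|X_S\|=o(\sqrt N).$$
The first bound is Gaussian concentration. The second follows from $\mathbb E(\mathbf 1_K^\top y)^2=M(d+\sigma^2)$. For the third, the singular value bound and a union bound give $\mathcal O\big(\sqrt{d+m\log(eN/m)}\big)$, and $m=o(N)$.

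Let $a$ be the unit vector in the direction $u+w/\|w\|$. Put $\delta=\sqrt{\kappa N/M}\,a$ and $Z=X+\mathbf 1_K\delta^\top$. Since $\|\delta\|\le\epsilon$, the matrix $Z$ lies in the closure of $\mathcal B_K(X)$. The bounds above give, with errors measured in norm,
$$\Sigma_Z=N(I+\kappa aa^\top)+o(N),\qquad Z^\top y=Nw+o(N\sqrt d).$$
Hence
$$\hat v(Z)=w-\frac\kappa{1+\kappa}aa^\top w+o(\sqrt d),\qquad |\mu(Z)-u^\top w|=\Big(\frac\kappa{2(1+\kappa)}+o(1)\Big)\sqrt d.$$

For $|S|\le2m$, the condition $m=o(M)$ gives $\|Z_S\|\le\|X_S\|+\sqrt{2m\kappa N/M}=o(\sqrt N)$. Therefore
$$\|(y-Z\hat v(Z))_S\|\le\|X_S\|\|w\|+\|\xi\|+\|Z_S\|\|\hat v(Z)\|=o(\sqrt{Nd}).$$
Also, $\sigma\sqrt{mdL}=o(\sqrt{Nd})$ by hypothesis. The quantities in Lemma A.6 thus satisfy $\tau\ge(1-o(1))\sqrt N$ and $\chi=o(\sqrt d)$.

By continuity, the same estimates hold on a neighborhood of $Z$. This neighborhood meets $\mathcal B_K(X)$ in a set of positive measure. Apply Lemma A.6 centered at each regular point of that set. With probability $1-o(1)$, we obtain
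$$\|x_q\|\,\mathrm{Err}\ge\Big(\frac\kappa{2(1+\kappa)}-o(1)\Big)d.$$
Squaring and taking expectations proves the theorem. ∎

*Proof of Corollary 1.* We have $(M_*/M)^2=mN/(\epsilon^2M^2)$ and $\eta\to0$. Item 1 follows from (4). Items 2 and 3 follow from (3) for $f_*$ and $f_0$, because $\Phi$ is continuous, positive on $[0,1)$, and equal to $1/2$ at zero.

For the final claim, it suffices to consider subsequences on which $\epsilon^2M/N$ tends to zero or is bounded below. In the first case, $m=o(\epsilon^2M^2/N)$ and item 2 applies. In the second, $M\to\infty$ and $m=\Theta(\sqrt M)$ give $m=o(M)$ and $m\log N=o(N)$, so Theorem 2 applies. ∎
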